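# The Asymptotic Stable Memory Capacity of a Typical Generalized Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Hopfield network (GHN) of $n$ neurons can hold almost $2n$ random patterns as stable states, but its weights are asymmetric and its dynamics need not converge. We draw a zero-threshold GHN uniformly from those that store $m$ random patterns, and ask whether it converges from every initial state in the randomly asynchronous mode. There is a sharp threshold at $m=c_*\sqrt n$, where $c_*=4/(\pi\ln\frac{\pi}{\pi-2}-2)=3.389\ldots$. With probability tending to one, the network is globally stable if $1\le m\le(1-\varepsilon)c_*\sqrt n$, and it has attracting cycles of length four if $(1+\varepsilon)c_*\sqrt n\le m\le n/(\ln n)^{14}$. For $1\le m=O(\sqrt n)$, all its attractors have bounded Hamming diameter.

**Key words.** associative memory, asynchronous dynamics, generalized Hopfield network, global stability, memory capacity, sharp threshold

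## 1. Introduction

An associative memory has two tasks: it must hold the sample patterns as stable states, and its dynamics must come to rest. The Hopfield network [1] always does the second, because its weights are symmetric. With the sum-of-outer-products scheme, however, it holds only about $n/(4\ln n)$ random patterns [2]. The generalized Hopfield network (GHN) [3] gives up symmetry to gain capacity. Ma [4] obtained the lower bound $n-1$ for its asymptotic memory capacity. Wu, Ma and Cheng [5] gave the value $2(n-1)$, in agreement with Cover [6] and Gardner [7].

These capacities concern only the first task. For the second, [5] relies on the finding of [3] that a GHN possessing stable states can converge as a symmetric network does. To our knowledge, it has not been determined for which numbers of stored patterns this is typical. Gutfreund, Reger and Young [8] studied the attractors of asymmetric networks without stored patterns, by first moments and simulation. The closest theorems concern random games with two actions per player. If such a game has a pure equilibrium, then best-response paths typically lead to one from a given state [9], and indeed from every state [10]. There the edges of the cube are oriented independently. In a GHN, all $n2^{n-1}$ orientations are determined by fewer than $n^2$ weights, and these are conditioned on the patterns.

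We prove that a typical GHN storing $m$ random patterns loses its stability at $m\approx3.389\sqrt n$. Section 2 states the result, Section 3 establishes the lemmas, and Section 4 completes the proof. We conclude in Section 5.

## 2. The Main Theorem

As in [5], a GHN is given by a real zero-diagonal matrix $W=(w_{ij})$ with rows $W_i$, and all thresholds are zero. The *margin* of neuron $i$ at a state $x\in\{-1,1\}^n$ is
$$a_i(x)=x_i\,W_i\cdot x .$$
The neuron is *unstable* if its margin is negative, and $x$ is a *stable state* if no neuron is unstable. Zero margins will have probability zero. In the randomly asynchronous mode, a uniformly chosen neuron is examined at each step, and it flips if it is unstable.

We write $x^S$ for $x$ with the neurons of $S$ flipped, and $x\leadsto y$ if successive flips of unstable neurons lead from $x$ to $y$. An *attractor* is a minimal nonempty set of states closed under such flips. Since $w_{ii}=0$, a flip reverses the margin of the flipped neuron. So there are no cycles of length two, and the paths of $-W$ are the reversed paths of $W$.

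DEFINITION 1. A GHN is *stable* if, from every initial state, it reaches a stable state with probability one. Equivalently, each attractor is a single state.

Let $X^1,\dots,X^m$ be independent uniform patterns. Rescaling a row does not change the dynamics, so we may take rows of unit length. We choose $W$ uniformly, with respect to the product of the spherical measures, among the networks for which all the $X^\mu$ are stable states. This is Gardner's measure [7]. In the range considered below, it is well defined with probability tending to one. Let $P(m,n)$ be the probability that the resulting network is stable.

DEFINITION 2. A function $C(n)$ is the *asymptotic stable memory capacity* of a typical GHN if, for every $\varepsilon\in(0,1)$,
$$\lim_{n\to\infty}P(\lfloor(1-\varepsilon)C(n)\rfloor,n)=1,\qquad \lim_{n\to\infty}P(\lceil(1+\varepsilon)C(n)\rceil,n)=0 .$$

Put
$$\beta=\frac2\pi,\qquad \sigma=-\ln(1-\beta)-\beta,\qquad c_*=\frac{2\beta}{\sigma}=3.389\ldots$$
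We abbreviate "with probability tending to one" to w.h.p.

THEOREM 1. *The asymptotic stable memory capacity of a typical GHN is $c_*\sqrt n$. More precisely, fix $\varepsilon>0$.*

(i) *If $1\le m\le(1-\varepsilon)c_*\sqrt n$, then w.h.p. the network is stable.*

(ii) *If $(1+\varepsilon)c_*\sqrt n\le m\le n/(\ln n)^{14}$, then w.h.p. it has at least $\exp(\sigma m-2\beta\sqrt n-o(m))$ attractors that are cycles of length four.*

THEOREM 2. *For every $K$ there is a constant $D$ such that, if $1\le m\le K\sqrt n$, then w.h.p. every attractor has Hamming diameter at most $D$.*

The constant $c_*$ balances two effects. Each stored pattern multiplies the expected number of spurious stable states by about $e^\sigma$. Keeping $n-2$ neurons at rest while two others oscillate costs a factor of about $e^{-2\beta\sqrt n}$. Most of the proof goes into excluding all larger attractors, and into showing that the expected cycles really occur.

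## 3. Lemmas

We use the notation
$$\gamma=\sqrt\beta,\quad \varphi(t)=\beta\arcsin t,\quad \ell=\ln n,\quad \alpha=\frac{\max(m,\sqrt n)}n,\quad \omega=\ell\sqrt\alpha ,$$
and always assume $\alpha\le\ell^{-14}$. *Low load* means $m\le K\sqrt n$. The positive constants $C,c$ may depend on $K$, and $n$ is large. The symbol $O_2(a)$ denotes a random variable of $L^2$ norm at most $Ca$. We write $\Phi$ for the normal distribution function, $\circ$ for the coordinatewise product, and $e_j$ for the coordinate vectors. Standard concentration and Gaussian comparison inequalities can be found in [11, 12].

Let $\Xi$ be the $n\times m$ matrix with columns $X^\mu$ and rows $\xi_i$. Let $\Xi_J$ consist of its rows in $J$, and put $Q_i=(\Xi^T\Xi-\xi_i\xi_i^T)/(n-1)$.

LEMMA 1. *With probability $1-O(n^{-2})$:*

(a) *$\|\Xi^T\Xi/n-I\|$ and all $\|Q_i-I\|$ are at most $C\sqrt\alpha$;*

(b) *$\|\Xi_J\|^2\le C(\alpha+s\ln(e/s))n$ whenever $|J|\le sn\le n$;*

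(c) *$|\xi_i\cdot\xi_j|\le\ell\sqrt m$ for $i\ne j$, and every coordinate of $(Q_i^{-1}-I)\xi_i$ is $O(\omega)$;*

(d) *at low load, $\sum_i|\xi_i\cdot u|^3\le Cn|u|^3$ for all $u$.*

*Proof.* Parts (a) and (b) are the usual singular value bounds [11, Chapter 4], with a union bound over $J$. Part (c) is Hoeffding's inequality, since $\xi_i$ is independent of $Q_i$. For a unit vector $u$, the norm $\|\Xi u\|_3$ is a convex 1-Lipschitz function of $\Xi$ with mean $O(n^{1/3})$. It exceeds $Cn^{1/3}$ with probability at most $e^{-n^{2/3}}$, and a net of size $5^m$ gives (d). □

Unless stated otherwise, we now fix such a $\Xi$. The rows $W_i$ may be taken independent, each with $N(0,1/(n-1))$ off-diagonal entries conditioned on the vector $F_i=(W_i\cdot X^\mu)_\mu$ having the signs $\xi_i$. These laws are strongly log-concave. Hence, after centering, $u\cdot W_i$ and $u\cdot F_i$ are subgaussian with variance proxies $|u|^2/(n-1)$ and $2|u|^2$ [13].

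Let $\Pi$ project onto the span of the patterns. Let $\Pi_i$ be the corresponding projection when the $i$th coordinate of each pattern is set to zero. The vector $g_i=W_i(I-\Pi_i)$ is centered Gaussian and independent of $F_i$. For $x\in\mathbb R^n$ put
$$v=v(x)=(\Xi^T\Xi)^{-1}\Xi^Tx,\qquad z=\Pi x=\Xi v,\qquad \zeta_i=\frac{Q_i^{-1}\xi_i}{n-1}.$$
The regression coefficients of $x$ with coordinate $i$ left out are $v_i(x)=v-(x_i-z_i)\zeta_i$. Therefore
$$W_i\cdot x=g_i\cdot x+H_i(x),\qquad H_i(x)=F_i\cdot v_i(x),\tag{1}$$
$$\operatorname{Cov}(g_i\cdot x,\,g_i\cdot x')=\frac{x\cdot x'-x_ix_i'}{n-1}-v_i(x)^TQ_i\,v_i(x').\tag{2}$$

LEMMA 2. *One can write $F_i=\xi_i\circ f_i^0+\eta_i$, where $f_i^0$ has independent half-normal coordinates and $E|\eta_i|^2\le C\alpha^2n$. At low load,*
$$\sum_iE(u\cdot\eta_i)^2\le n^{0.6}|u|^2\quad\text{for all }u\in\mathbb R^m.$$

*Proof.* The vector $f=\xi_i\circ F_i$ has density proportional to $\exp(-f^T(I+\Delta)f/2)$ on the positive orthant, where $\Delta=\operatorname{diag}(\xi_i)(Q_i^{-1}-I)\operatorname{diag}(\xi_i)$. Here $\|\Delta\|\le C\sqrt\alpha$, and $|\Delta_{\mu\mu}|\le C\alpha$ because $Q_i$ has unit diagonal. Conditioning on a cone does not affect the radial part of a Gaussian, so $E|f|^2\le2m$.

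Given the other coordinates, $f_\mu$ has density proportional to
$$\exp\big(-(1+\Delta_{\mu\mu})t^2/2+b_\mu t\big)\quad(t>0),\qquad b_\mu=-\sum_{\nu\ne\mu}\Delta_{\mu\nu}f_\nu .$$
By the transport and logarithmic Sobolev inequalities [13], this law is within quadratic Wasserstein distance $C(|b_\mu|+\alpha)$ of the half-normal law. Differentiating in the two parameters shows that its mean is $\gamma+(1-\beta)b_\mu+O(b_\mu^2+\alpha)$.

Start from a sample $f'$ of the whole vector. Resample its coordinates in order, each from its conditional law, coupled monotonically with a fresh half-normal variable $f^0_\mu$. Every step preserves the law. Let $f$ be the result, let $b_\mu$ be the value used at step $\mu$, and put $h=f-f^0$ and $\eta_i=\xi_i\circ h$. Then
$$E|h|^2\le C\sum_\mu(Eb_\mu^2+\alpha^2)\le C\alpha m.$$

At low load this is $O(1)$, so $Eb$ is within $C\sqrt\alpha$ of $-\gamma\Delta\mathbf 1$. Lemma 1(c) and subgaussianity give $\|b_\mu\|_{L^4}\le C\omega$. For a unit vector $u'$, split each $h_\mu$ into a martingale difference and its conditional mean. This yields
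$$u'\cdot h=(1-\beta)\,u'\cdot b+O_2(\omega+\sqrt m\,\omega^2).$$
Now $b=-\Delta^-f-\Delta^+f'$, where $\Delta^\pm$ are the strictly triangular parts of $\Delta$. Triangular truncation increases the operator norm by at most a factor $C\ell$ [14]. Hence $u'\cdot b=-\gamma u'\cdot\Delta\mathbf 1+O_2(\omega)$. Taking $u'=\xi_i\circ u$ with $|u|=1$, and writing $Q=\Xi^T\Xi/n$, we obtain
$$u\cdot\eta_i=-\gamma(1-\beta)\,u^T(Q^{-1}-I)\xi_i+O_2(n^{-1/4}\ell^2).$$
The squares of the first terms sum to at most $C\alpha n$. □

Since $Q_i^{-1}\xi_j/(n-1)$ is within $C\sqrt{\alpha m}/n$ of $\xi_j/n$, Lemmas 1(c) and 2 give
$$F_i\cdot\zeta_i=\gamma m/n+O_2(\alpha^{3/2}),\qquad H_i(e_j)=O_2(\alpha\omega)\quad(j\ne i).\tag{3}$$
Consequently, for $x\in[-1,1]^n$,
$$H_i(x)=(\xi_i\circ f_i^0)\cdot v+\eta_i\cdot v-\gamma\frac mn x_i+O_2(\alpha|z_i|+\alpha^{3/2}).\tag{4}$$
Let $\Lambda$ be the matrix with rows $E\eta_i$. Put $\bar H_i=EH_i(x)$ and $r_i=|z_i|+|(\Lambda v)_i|+|v|+\alpha$. Then $H_i(x)$ has subgaussian norm $O(r_i)$. Suppose that all but at most two coordinates of $x$ are $\pm1$. Using (4) and $x\cdot z=|z|^2$, we find
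$$\begin{aligned}\sum_i\Big(\gamma x_i\bar H_i-\frac\beta2\bar H_i^2\Big)={}&\Big(\beta-\frac{\beta^2}2\Big)|z|^2-\beta m+\gamma x^T\Lambda v\\&+O\big(\sqrt\alpha\,(\alpha n+|z|^2)+|\Lambda v|(|z|+|\Lambda v|)\big).\end{aligned}\tag{5}$$

Fix a small $\delta>0$, and call a state *central* if $|v(x)|\le\delta$. At low load, a central state satisfies $\sum_ir_i^2\le C\delta^2n$.

LEMMA 3. *At low load there are numbers $\hat p_i(x)\ge\max\{P(a_i(x)>0),c\}$ such that*
$$\sum_{x\ \mathrm{central}}\ \prod_i\hat p_i(x)\le\exp(\sigma m+C\delta\sqrt n).$$

*Proof.* By (2), $g_i\cdot x$ has variance $1-O((|v|+\alpha)^2)$. Since $2\Phi(t)=1+\gamma t+O(|t|^3)$, we have $2P(a_i(x)>0)=1+\gamma x_i\bar H_i+O(r_i^3)$. So we may take
$$\hat p_i(x)=\tfrac12\exp\big(\gamma x_i\bar H_i-\tfrac\beta2\bar H_i^2+Cr_i^3\big),$$
which is bounded below.

Lemma 1(d) and $|E\eta_i|\le C$ give $\sum_i r_i^3\le C\delta|z|^2+o(1)$. Lemma 2 gives $|\Lambda v|\le Cn^{-0.2}|z|$. Let $\Pi'$ project onto the range of $\Lambda$, which has dimension at most $m$. By (5),
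$$\prod_i\hat p_i(x)\le2^{-n}e^{x^TAx-\beta m+o(\sqrt n)},\qquad A=(\beta-\beta^2/2+C\delta)\Pi+Cn^{-0.2}\Pi' .$$
Gaussian linearization and $\cosh t\le e^{t^2/2}$ bound the average of $e^{x^TAx}$ over the cube by $\det(I-2A)^{-1/2}$. This is at most $(1-\beta)^{-m}e^{C\delta m}$. □

LEMMA 4. *Let $N,N'$ be jointly Gaussian standard variables with correlation $\cos\vartheta$, where $0\le\vartheta\le\pi/4$. Let $(U,U')$ be independent of them, with $E|U|\le1$. The events $A=\{N>U\}$ and $A'=\{N'>U'\}$ satisfy*
$$P(A\triangle A')\ge c\vartheta,\qquad P(A\cap A')\le e^{-c\vartheta}\sqrt{P(A)P(A')}.$$

*Proof.* Write $A'=\{N>U'/\cos\vartheta+N''\tan\vartheta\}$, with $N''$ standard normal and independent of $N$. With probability bounded below, $|U|\le2$ and the two thresholds for $N$ differ by at least $\tan\vartheta$. This proves the first bound. The second follows from $P(A)P(A')\ge P(A\cap A')^2(1+P(A\triangle A'))$. □

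Suppose that $x$ is central, that $x'$ is at Hamming distance $d\le\delta n$ from it, and that $x_i=x_i'$. Then the angle between the Gaussian variables $g_i\cdot x$ and $g_i\cdot x'$ satisfies
$$c\sqrt{d/n}\le\vartheta\le C\sqrt{d/n}.\tag{6}$$
Indeed, $x+x'$ and $x-x'$ are orthogonal. By centrality and Lemma 1(b), $\Pi_i$ removes only a small fraction of the length of each.

Call a state *$\kappa$-active* if at least $\kappa n$ neurons have margin at most $-\kappa$.

LEMMA 5. *At low load, for every small $\delta>0$ there is $\kappa>0$ such that w.h.p. every state is central, or within distance $\delta n$ of some $\pm X^\mu$, or $\kappa$-active.*

*Proof.* Let $x$ be of neither of the first two kinds, and put $q=\Xi^Tx/n$. Then $|q-v|=o(1)$, $\delta/2\le|q|\le2$ and $\max_\mu|q_\mu|\le1-2\delta$. The vector $q$ belongs to a deterministic set of $e^{o(n)}$ grid points satisfying these last two conditions.

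Let $N_i$ be the standardization of $g_i\cdot x$, and put
$$Z_i=(\xi_i\circ f_i^0)\cdot q+\sqrt{(1-|q|^2)_+}\,N_i .$$
By (2), (4) and Lemma 2, $\sum_iE(W_i\cdot x-Z_i)^2=o(n)$. The variable $Z_i$ is log-concave with variance at least $1-\beta$, so its density is at most 2. Hence, for all but $o(n)$ rows,
$$P(a_i(x)>-\kappa)\le P(x_iZ_i>0)+4\kappa.\tag{7}$$

Let $t_i=\xi_i\cdot q$ and $y_i=E(\operatorname{sgn}Z_i\mid\xi_i)$. For fixed $q$ and random $\xi_i$, the vector $\xi_i\circ f_i^0$ is standard Gaussian. The products $y_it_i$ are therefore independent and subgaussian, with mean
$$\sum_\mu q_\mu\,\varphi\Big(\frac{q_\mu}{\max(1,|q|)}\Big)\le|q|^2-2c_\delta$$
for some $c_\delta>0$. Here we used the strict convexity of $\varphi$ on $[0,1]$ and $\varphi(1)=1$. Thus w.h.p. the patterns satisfy $\sum_i y_it_i\le n(|q|^2-c_\delta)$ for all these $q$ at once.

Fix $q$ and a set $T$ of at most $2\kappa n$ rows, which is to contain the exceptions to (7) and the neurons of margin at most $-\kappa$. All states with this $q$ satisfy $\sum_i x_it_i=n|q|^2$. Multiply the product of the bounds (7) over $i\notin T$ by $\exp(s\sum_i x_it_i-sn|q|^2)=1$, where $0<s<1$, and then sum over the whole cube. By Hoeffding's lemma and $\sum_i t_i^2\le Cn$, the result is at most
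$$\exp\big(n(-sc_\delta+Cs^2+C\sqrt\kappa)\big).$$
Choose $s$ small and then $\kappa$ small. The sum over $q$ and $T$ tends to zero. □

The next three lemmas show that, at low load, an active state can reach a stored pattern. Let $y$ be an independent uniform state, and define $\Pi_i^+$ like $\Pi_i$, with $y$ added to the patterns. Replace the component $W_i\Pi_i^+$ of each row by an independent unconditioned Gaussian component, and call the resulting matrix $G$. Its off-diagonal entries are independent $N(0,1/(n-1))$ variables, and $G$ is independent of $(\Xi,y,Wy)$. Put $R=W-G$.

LEMMA 6. *At low load, for each fixed $s\in(0,1]$, the following hold w.h.p., with $C$ independent of $s$:*

(a) *$\|R_{IJ}\|\le Cs\ln(e/s)$ and $\|W_{IJ}\|\le C\sqrt{s\ln(e/s)}$ whenever $|I|,|J|\le sn$;*

(b) *$\max|w_{ij}|\le\ell/\sqrt n$ and $\max_i|R_i|=o(1)$;*

(c) *if $|J|\ge sn$, then $\sum_{i,j\in J}w_{ij}^2\le2|J|^2/n$, and $\sum_{j\in J}w_{ij}^2\ge c(s)>0$ for every $i$.*

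*Proof.* Condition on $y$, and apply Lemma 1 also to the enlarged family. By (1), (3) and Lemma 2, the matrix $ER=EW$ is within $o(1)$ of $\gamma\Pi$ in operator norm. Lemma 1(b) gives $\|\Pi_{IJ}\|\le Cs\ln(e/s)$. It also shows that, for unit vectors $u,u'$ supported on $I,J$, the variable $u^T(R-ER)u'$ has variance proxy $Cs\ln(e/s)/n$. A union bound over supports and nets, of total size $\exp(Cns\ln(e/s))$, bounds $R_{IJ}$. The same union bound applies to $G_{IJ}$, which proves (a).

The first part of (b) follows from (3) and subgaussianity. The second holds because $R_i$ is a difference of two vectors whose squared lengths have law $\chi^2_{m+1}/(n-1)$.

For $G$, the first bound in (c) holds with $3/2$ in place of $2$, by the chi-square tail bound and a union over $J$. The second holds for $G$ because w.h.p. each row has fewer than $sn/2$ entries of modulus below $s/(4\sqrt n)$. Part (b) transfers both bounds to $W$. □

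We now build a detour whose net effect is to flip one stable neuron. Let $\rho>0$ be a small constant, and put
$$\lambda=\ln(1/\rho),\quad k=\lfloor\rho n\rfloor,\quad L=\lfloor\lambda^{0.6}k\rfloor,\quad p=\lfloor\rho^{0.6}n\rfloor,\quad\theta_1=\lambda^{0.55}\sqrt\rho,\quad\theta_2=\lambda^{0.4}\sqrt\rho .$$
Given a state $x$, write $\hat w_{ij}=x_iw_{ij}x_j$ and $\hat G_{ij}=x_iG_{ij}x_j$. A *trial* consists of disjoint sets $A$, $\{t\}$, $J$ of neurons with $|A|=k$ and $|J|=p$. Put $B=A\cup\{t\}$ and
$$J_0=\Big\{j\in J:\sum_{a\in A}\hat G_{ja}\ge3\theta_2\Big\}.$$
The trial *succeeds at $x$* if the following three conditions hold:

1. $|J_0|\ge2\rho^{0.7}n$.
2. For every unit $u\in\mathbb R^B$, at least $0.15|J_0|$ of the $j\in J_0$ satisfy $\sum_{b\in B}u_b\hat G_{bj}\ge n^{-1/2}$.
3. For every $b\in B$, $\sum_{j\in J_0}G_{bj}^2\le2|J_0|/n$.

For small $\rho$, a fixed trial at a fixed state satisfies
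$$P(\text{failure})\le\exp(-\rho^{0.8}n).\tag{8}$$
To see this, note that each $j$ belongs to $J_0$ independently with probability $e^{-O(\lambda^{0.8})}\ge\rho^{0.05}$. This handles the first condition. Given $J_0$, the block $G_{BJ_0}$ is still Gaussian. Since $1-\Phi(1)>0.158$, the Vapnik–Chervonenkis inequality for half-spaces [15] bounds the failure probability of the second condition by $\exp(C\rho\lambda n-c|J_0|)$. The third is a chi-square estimate.

LEMMA 7. *Assume the conclusions of Lemma 6 for $s=2\rho,\rho^{0.7},\rho^{0.6}$, with $\rho$ small. Let a trial succeed at $x$. Suppose that the margins on $A$ lie in $[-3\theta_1,-\theta_1]$, those on $J$ lie in $[\theta_2,3\theta_2]$, and $|a_t(x)|\le\theta_1\sqrt k$. Then $x\leadsto x^{\{t\}}$.*

*Proof.* Put $b_j(S)=a_j(x)-2\sum_{l\in S}\hat w_{jl}$. At $x^S$, a neuron $j\notin S$ can flip if $b_j(S)<0$, and a neuron $j\in S$ can flip back if $b_j(S)>0$. Every set $S$ has an ordering in which
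$$\Big|\sum_{l\text{ before }j}\hat w_{jl}\Big|\le\|W_{SS}\|\quad\text{for all }j\in S.\tag{9}$$
Indeed, some row sum of $\hat W_{SS}$ has modulus at most $\|W_{SS}\|$. Put that neuron last and continue by induction. We order $A$ in this way, and note that $2\|W_{BB}\|<\theta_1$.

Both $\|R_{JB}\|^2$ and $\|R_{BJ}\|^2$ are at most $C\rho^{1.2}\lambda^2$, which is much smaller than $\rho^{0.7}$. By Markov's inequality, deleting a small fraction of $J_0$ leaves a set $J_1$ with $|J_1|\ge\rho^{0.7}n$ and
$$\sum_{a\in A}\hat w_{ja}\ge2\theta_2\quad(j\in J_1).\tag{10}$$
Define $V_j\in\mathbb R^B$ by $V_j(a)=-\hat w_{aj}$ for $a\in A$ and $V_j(t)=\hat w_{tj}$. The same bounds on $R$ show that, for each unit $u$, at least a tenth of the $j\in J_1$ satisfy $u\cdot V_j\ge1/(2\sqrt n)$. By Lemma 6(b), the average of $V_j(b)^2$ over $J_1$ is at most $5/n$ for each $b$.

Let $d\in\mathbb R^B$ equal $3\theta_1$ on $A$ and $2\theta_1\sqrt k$ at $t$. We shall choose distinct $j_1,\dots,j_L\in J_1$ such that
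$$\sum_{r\le L}V_{j_r}\ge d\ \text{ coordinatewise},\qquad\Big|\sum_{r'<r}\hat w_{j_rj_{r'}}\Big|\le\theta_2/4\ \text{ for all }r.\tag{11}$$
The choice uses an inverse-power potential, an idea from online discrepancy theory [16]. Put $d'=(d+\theta_1\mathbf 1)/L$, so that $|d'|\le C\lambda^{-0.05}/\sqrt n$. After $r$ choices, set
$$s=\theta_1\mathbf 1+\sum_{r'\le r}(V_{j_{r'}}-d'),\qquad \Psi=\sum_{b\in B}s_b^{-4},\qquad h=\Big(\sum_{r'\le r}\hat w_{jj_{r'}}\Big)_{j\in J_1}.$$
We maintain $s>0$, $\Psi\le(k+1)\theta_1^{-4}$ and $|h|^2\le300\,r|J_1|/n$.

These conditions give $s_b\ge\theta_1(k+1)^{-1/4}$, far more than one step can change it. Put $u=(s_b^{-5})_b$. Choosing $j$ next changes $\Psi$ by at most
$$-4u\cdot(V_j-d')+11\sum_bs_b^{-6}(V_j(b)-d_b')^2 .$$
For a tenth of the $j$, the first term is at most $-|u|/\sqrt n$. By Hölder's inequality, $\sum_b s_b^{-6}\le|u|\sqrt{k+1}/\theta_1$. So the second term has average at most $C\lambda^{-0.55}|u|/\sqrt n$. Thus $\Psi$ does not increase for at least 9% of the $j$.

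By Lemma 6, the average absolute change in $|h|^2$ is at most
$$\frac{2|h|\,\|W_{JJ}\|}{\sqrt{|J_1|}}+\frac{2|J_1|}n\le C\rho^{0.8}\lambda^{0.8}+\frac{2|J_1|}n\le\frac{3|J_1|}n .$$
So at most 1% of the $j$ violate the next bound on $|h|^2$. The fraction with $|h_j|>\theta_2/4$ is at most $CL/(n\theta_2^2)\le C\lambda^{-0.2}$, and the fraction already used is also small. A suitable $j$ therefore exists. After $L$ steps, $s>0$ gives (11).

Now perform five rounds of flips.

1. Flip $A$ in order. This is allowed by (9).
2. Flip $j_1,\dots,j_L$. By (10) and (11), each has $b_j\le3\theta_2-4\theta_2+\theta_2/2<0$ at its turn.
3. Flip $t$, for which $b_t\le(1+1-4)\theta_1\sqrt k<0$.
4. Flip $A$ back in reverse order. Here $b_a\ge(-3-1+6)\theta_1-o(1)>0$.
5. Flip $j_L,\dots,j_1$ back. Here $b_j\ge\theta_2/2-o(1)>0$.

Only $t$ remains flipped. □

LEMMA 8. *At low load with $m\ge1$, for every fixed $\kappa>0$, w.h.p. every $\kappa$-active state $x$ satisfies $x\leadsto X^1$.*

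*Proof.* We may assume $\kappa\le1/4$, and we take $\rho$ small in terms of $\kappa$. Call a state *soft* if each of the windows $[-2.5\theta_1,-1.5\theta_1]$ and $[1.5\theta_2,2.5\theta_2]$ contains at least $3p$ margins. Since $\|W\|\le C$, a state within distance $\rho^3n$ of a soft state has at least $2p$ margins in each window of Lemma 7.

*Step 1: most neurons can be flipped.* Consider $M=\lceil\rho^{-0.3}\rceil$ trials with the same $J$ and disjoint sets $B$. They use disjoint entries of $G$, so by (8) they all fail with probability at most $\exp(-M\rho^{0.8}n)$. Only the signs of $x$ on these sets matter, and there are at most $\exp(C\rho^{0.6}\lambda n+CM\rho\lambda n)$ choices of sets and signs. Hence w.h.p. every such family contains a success.

At any state, only boundedly many neurons have $|a_t|>\theta_1\sqrt k$, since $\sum_t a_t^2\le Cn$. Lemma 7 now gives a constant $M_1$ with the following property. If $x$ is within $\rho^3n$ of a soft state, then $x\leadsto x^{\{t\}}$ for all but at most $M_1$ neurons $t$.

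*Step 2: a chain of soft states.* Fix $W$ and a $\kappa$-active state $x$. Choose $s=s(\kappa)<1/2$ so that $2\|W_{SS}\|<\kappa$ whenever $|S|\le2sn$. Include each neuron of margin at most $-\kappa$ in $S$ independently with probability $s$. By (9), w.h.p. $x\leadsto x^S$.

Pass from $x^S$ to the uniform state $y$ by replacing coordinates in a bounded number of blocks, each of size at most $\rho^3n/2$. Each state $x'$ in this chain has independent coordinates, at least $\kappa n$ of which have variance at least $s$. By Lemma 6, each $W_j\cdot x'$ has variance between $c(\kappa)$ and $C$, and its mean is bounded by $C$ for half of the $j$. It is also independent of $x'_j$.

Let $0\le f\le1$ be smooth and supported in one of the two windows, with $\int f\ge\sqrt\rho$. The Berry–Esseen theorem gives
$$E\sum_jf(a_j(x'))\ge c(\kappa)\sqrt\rho\,n\ge6p .$$
Flipping coordinate $l$ changes this sum by $-2x'_l\sum_jf'(a_j(x'))x'_jw_{jl}+O_\rho(1)$. The squares of these changes sum to $O_\rho(n)$, because $\|W\|\le C$. By the Efron–Stein inequality, the variance of the sum is $O_\rho(n)$. So the whole chain is soft w.h.p., uniformly in $x$.

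Step 1 lets us follow the chain, coming within distance $M_1$ of each member in turn. Thus, for at least 90% of all $y$, the state $x$ reaches a state within distance $M_1$ of $y$.

*Step 3: the last neurons.* W.h.p. $y$ is soft, by the same calculation, and all its margins have modulus at most $\ell$. For each $T$ with $|T|\le M_1$, choose $A$ and $J$ outside $T$ from the two windows, as functions of $(y,Wy,T)$. These choices are independent of $G$. By (8), w.h.p. the resulting trial succeeds at $y^T$ for every such $T$ and every $t\in T$. Lemma 7 then gives $y^T\leadsto y$. By Markov's inequality, w.h.p. $W$ is such that this holds for 90% of all $y$.

Hence every $\kappa$-active state reaches at least 80% of the cube. The argument applies equally to $-W=-G-R$. By Lemma 2, w.h.p. at least $n/2$ margins of $X^1$ exceed $1/4$, so $X^1$ is $\kappa$-active for $-W$. Therefore at least 80% of the cube reaches $X^1$ under $W$. The two sets intersect. □

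The last two lemmas prepare for Theorem 1(ii), so let $m$ be in its range. Put
$$\Gamma=\sigma m-2\beta\sqrt n,\qquad q_0=\omega\ell,\qquad\Theta=nq_0^3 .$$
Then $\sigma\varepsilon m/(1+\varepsilon)\le\Gamma\le m$ and $n^{1/4}\le\Theta\le m/\ell$. For $x\in\Omega=\{0\}^2\times\{-1,1\}^{n-2}$ and $i\ge3$, define
$$A_i(x)=\{x_iW_i\cdot x>|w_{i1}|+|w_{i2}|\},\qquad p_i(x)=P(A_i(x)).$$
On $A_i(x)$, neuron $i$ stays at rest whatever the first two neurons do.

We define a probability measure $\nu$ on $\Omega$. Draw a centered Gaussian vector $h$ with covariance $((1-\beta)^{-2}-1)\Pi$, conditioned on $\max_i|h_i|\le\omega$. This event has probability $1-o(1)$. Then draw $x_3,\dots,x_n$ independently with means $h_i$. Call $x$ *good* if
$$|v|\le\omega,\qquad\max_i|z_i|\le\omega,\qquad\max_iE(\eta_i\cdot v)^2\le\omega^4,\qquad|\Lambda^Tx|\le n\omega^2 .$$
Under $\nu$ we have $Ee^{u\cdot x}\le2e^{C|u|^2}$. So a positive semidefinite quadratic form in $x$ exceeds $\ell^{3/2}$ times its trace with probability $O(n^{-2})$. The four forms above have traces $O(\alpha)$, $O(\alpha)$, $O(\alpha^2)$ and $O(\alpha^2n^2)$. Thus $\nu(\text{good})\to1$.

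For good $x,x'$, write $\chi_i=x_ix_i'$ and $q=x\cdot x'/n$, and define $\psi_i$ by
$$P(A_i(x)\cap A_i(x'))=(1+\psi_i)\,p_i(x)p_i(x').$$

LEMMA 9. *For good $x$, we have $p_i(x)=\frac12+O(\omega)$, $\nu(x)\le2^{-n}e^{o(n)}$, and*
$$\nu(x)\Big/\prod_{i\ge3}p_i(x)\le e^{-\Gamma+C\Theta}.\tag{12}$$
*For good $x,x'$ with $|q|\le1-\delta$, where $\delta>0$ is fixed,*
$$\psi_i=\chi_i\varphi(q)+O(\omega^2+|q|\omega),\qquad\sum_{i\ge3}\psi_i=nq\varphi(q)+O(n\omega^3+n|q|\omega^2).\tag{13}$$

*Proof.* By (2), the covariances of $g_i\cdot x$ with the entries $g_{i1},g_{i2}$ are $O(\omega/n)$. Subtract from $g_i\cdot x$ its regression on these two entries, and standardize the remainder to obtain $N(x)$. Then $A_i(x)=\{x_iN(x)>-u(x)\}$, where $u$ is a function of $(F_i,g_{i1},g_{i2})$ and is independent of the variables $N(\cdot)$. It has subgaussian norm $O(\omega)$. By (3) and $n^{-1/2}\le\alpha$,
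$$u(x)=x_iH_i(x)-|g_{i1}|-|g_{i2}|+O_2(\omega^3).$$
Since $E|g_{ij}|=\gamma/\sqrt n+O(\omega^3)$, expanding $p_i=E\Phi(u)$ gives
$$\ln2p_i(x)=\gamma x_i\bar H_i-\tfrac\beta2\bar H_i^2-2\beta/\sqrt n+O(\omega^3).$$
By (5),
$$\prod_{i\ge3}p_i(x)=2^{-n}\exp\big((\beta-\beta^2/2)|z|^2-\beta m-2\beta\sqrt n+O(\Theta)\big).$$
On the other hand, $\prod_i(1+x_ih_i)\le\exp(x\cdot h-|h|^2/2+C\Theta)$. The Gaussian integral over $h$ gives
$$\nu(x)\le2^{-n}(1-\beta)^m\exp\big((\beta-\beta^2/2)|z|^2+C\Theta\big).$$
This proves the statements about a single $x$.

Let primes refer to $x'$. By (2), $N(x)$ and $N(x')$ have correlation $\varrho=q-v\cdot v'+O(\omega^3+|q|\omega^2)$. The derivative of a bivariate normal distribution function in its correlation is its density. Hence
$$P(A_i(x)\cap A_i(x'))-p_ip_i'=\operatorname{Cov}(\Phi(u),\Phi(u'))+\frac{\chi_i\arcsin\varrho}{2\pi}+O(|\varrho|\omega^2).$$
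By (4), the covariance on the right is $\chi_i(1-\beta)\,v\cdot v'/(2\pi)+O(\omega^3)$. Also $2p_i=1+\beta x_iz_i+O(\omega^2)$. Dividing by $p_ip_i'$, we obtain
$$\psi_i=\chi_i\big(\varphi(q)-\beta^2v\cdot v'\big)-\beta\varphi(q)(x_i'z_i+x_iz_i')+O(\omega^3+|q|\omega^2).$$
Now (13) follows from $\sum_i\chi_i=nq$ and $x'\cdot z=x\cdot z'=z\cdot z'=O(n\omega^2)$. □

Call a good pair *nearly orthogonal* if $|q|\le q_0$, and *correlated* otherwise. Put $n_0=n-2$.

LEMMA 10. *Let $I$ be a uniform $t$-element subset of $\{3,\dots,n\}$. Then*
$$E\sum_{\mathrm{correlated}}\nu(x)\nu(x')\prod_{i\in I}(1+\psi_i)\le e^{-\Gamma+C\Theta}.\tag{14}$$
*If $t\le n_0-nq_0^2$ and $\lambda_t=0.1\,(1-t/n_0)^{-1/2}$, then also*
$$E\sum_{\mathrm{nearly\ orthogonal}}\nu(x)\nu(x')\prod_{i\in I}(1+\psi_i)\,\exp\Big(\lambda_t\sum_{i\ge3,\ i\notin I}\psi_i\Big)\le e^{C\Theta}.\tag{15}$$

*Proof.* Fix a small absolute constant $\delta$. Under $\nu\otimes\nu$, given $h$ and $h'$, the signs $\chi_i$ are independent with means of modulus at most $\omega^2$.

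Fix a value $q$ with $q_0<|q|\le1-\delta$. By (13), $1+\psi_i\le(1+\chi_i\varphi(q))e^{C|q|\omega}$. Tilting the signs by $\prod_{i\in I}(1+\chi_i\varphi(q))$ has normalizing factor at most $e^{n\omega^2|q|}$. It leaves them independent, with means of modulus at most $|\varphi(q)|+C\omega^2\le(1-c)|q|$. By Hoeffding's inequality, this $q$ contributes at most $\exp(Cn|q|\omega-cnq^2)$. These contributions sum to less than $e^{-m}$.

Next let $|q|>1-\delta$. By the symmetry $x'\mapsto-x'$, we may assume that the pair is at distance $d\le\delta n$. If $t\le n/2$, use $1+\psi_i\le2.1$ and $\nu(x')\le2^{-n}e^{o(n)}$. The contribution is then at most $e^{-cn}$. If $t>n/2$, apply Lemma 4 to the rows of $I$ with $x_i=x_i'$. The bound (6) persists after the regression on $g_{i1},g_{i2}$, which removes a fraction $o(1)$ of the variances of $g_i\cdot(x\pm x')$. On all other rows, both $1$ and $1+\psi_i$ are at most $(p_ip_i')^{-1/2}$. By (12), the pair contributes at most
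$$\sqrt{\nu(x)\nu(x')}\ e^{-\Gamma+C\Theta-c\sqrt{dn}}.$$
The Cauchy–Schwarz inequality and $\sum_{d\le\delta n}\binom nde^{-c\sqrt{dn}}\le2$ complete the proof of (14).

For a nearly orthogonal pair, (13) gives
$$|\psi_i|\le q_0,\qquad\sum_i\psi_i=\beta nq^2+O(\Theta),\qquad\sum_i\psi_i^2=\beta^2nq^2+O(\Theta).$$
At the cost of a factor $n$, we may include each row in $I$ independently with probability $\tau=t/n_0$. Row $i$ then contributes
$$\tau(1+\psi_i)+(1-\tau)e^{\lambda_t\psi_i}\le1+\tau'\psi_i+0.01\psi_i^2,\qquad\tau'=\tau+0.1\sqrt{1-\tau}\le1.0025 .$$
Since $\tau'\beta-(\tau'\beta)^2/2+0.01\beta^2<0.45$, the product is at most $\exp(0.45nq^2+C\Theta)$. Given $h,h'$, the variable $\sqrt n\,q$ has mean $O(\sqrt n\omega^2)$ and variance proxy 1. As $0.45<1/2$, we get $Ee^{0.45nq^2}\le Ce^{Cn\omega^4}$, which proves (15). □

## 4. The Proof of the Main Theorem

We first bound the size of the attractors, and then locate the threshold from both sides.

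*Proof of Theorem 2.* Take $\delta$ small, and take $\kappa\le\delta/2$ from Lemma 5. Let $\mathcal A$ be an attractor with more than one state. It cannot contain the stable state $X^1$, so by Lemma 8 it contains no $\kappa$-active state. The central set and the balls of radius $\delta n$ around the $\pm X^\mu$ are mutually nonadjacent. Since $\mathcal A$ is connected, Lemma 5 places it inside one of them.

Suppose first that $\mathcal A$ lies in the ball around $x=X^\mu$; the case $-X^\mu$ is symmetric. Let $x'=x^S$ be a state of $\mathcal A$ farthest from $x$, and put $d=|S|\ge1$. Every neuron outside $S$ is stable at $x'$. We bound the probability of this event for fixed $\mu$ and $S$.

Let $P^\circ$ be the law of the network with the pattern $X^\mu$ omitted. W.h.p. Lemmas 1 and 2 hold for all these smaller families, and $x$ is central for the family omitting it. For $i\notin S$, let $B_i,B_i'$ be the events that $i$ is stable at $x,x'$. The true law of row $i$ is $P^\circ(\,\cdot\mid B_i)$, so
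$$1-P(B_i')\ge P^\circ(B_i\setminus B_i')=\tfrac12\big(P^\circ(B_i\triangle B_i')+P^\circ(B_i)-P^\circ(B_i')\big).$$
By Lemma 4 and (6), the symmetric differences sum to at least $c\sqrt{dn}$. By (1), (2) and Lemmas 1(b) and 2,
$$\sum_{i\notin S}|P^\circ(B_i)-P^\circ(B_i')|\le Cn\,|v(x-x')|\le C\sqrt{\alpha+\delta\ln(e/\delta)}\,\sqrt{dn}.$$
For small $\delta$, the event therefore has probability at most $e^{-c\sqrt{dn}}$. Since $2m\sum_{1\le d\le\delta n}\binom nde^{-c\sqrt{dn}}\to0$, w.h.p. every such $\mathcal A$ consists of central states.

Now let $0\le\kappa'\le\kappa$. Count the pairs of central states at distance $d\le\delta n$ with the following property: outside some set of at most $3d$ neurons, which includes those where the states differ, all margins exceed $-\kappa'$ at both states. Lemma 4 applies to at least $n/2$ of the remaining rows, since $\sum_ir_i^2\le C\delta^2n$. Moreover, $P(a_i(x)>-\kappa')\le(1+C\kappa')\hat p_i(x)$. By Lemma 3 and the Cauchy–Schwarz inequality, the expected number of such pairs is at most
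$$\exp\big(Cd\ln(en/d)+C\kappa'n+C\sqrt n-c\sqrt{dn}\big).\tag{16}$$

If $\mathcal A$ has diameter at least $\lfloor\delta n\rfloor$, it contains two states at exactly that distance, neither of them $\kappa$-active. This is excluded by (16) with $\kappa'=\kappa$. Otherwise, take two states realizing the diameter $d$. Every neuron on which they agree is stable at both, because flipping it would increase the distance. By (16) with $\kappa'=0$, w.h.p. no such pair has $D<d\le\delta n$, where $D$ is a large constant. □

*Proof of Theorem 1(i).* Apply the preceding proof with $K=4$ and with $\delta$ small in terms of $\varepsilon$. An attractor $\mathcal A$ with more than one state then consists of central states and has diameter at most $D$.

We claim that $\mathcal A$ contains four distinct states $x^1,\dots,x^4$, each with fewer than $D+4$ unstable neurons, such that the Hamming distances $d(x^1,x^3)$ and $d(x^2,x^4)$ are at least 2. If every state of $\mathcal A$ has fewer than $D+4$ unstable neurons, take four consecutive states on a simple cycle. If not, fix $x^0\in\mathcal A$. Among the states with at least $D+4$ unstable neurons, choose one farthest from $x^0$. Four of its unstable neurons agree with $x^0$. Flipping each of them separately gives four states that are farther from $x^0$, and these have the required properties.

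Fix such a quadruple, and write $x=x^1$. Consider a row $i$ on which the four states agree and for which $r_i$ is below a small constant. Write
$$g_i\cdot x^l=s_lN+Z_l,$$
where $N$ is the standardization of $g_i\cdot x$ and the $Z_l$ are independent of $N$. In particular $Z_1=0$. By (2) and (3),
$$s_l=s_1+O(n^{-3/4}),\qquad H_i(x^l)=H_i(x)+O_2(n^{-3/4}\ell),$$
$$\operatorname{Var}(Z_l-Z_{l'})=(4+o(1))\,d(x^l,x^{l'})/n .$$
Put $Z=\max_l(-x_iZ_l)$. Neuron $i$ is stable at all four states with probability
$$E\,\Phi\big((x_iH_i(x)-Z)/s_1\big)+o(n^{-1/2}).$$
Here $Z$ is nonnegative and independent of $H_i(x)$, and $EZ^2=O(1/n)$. The distances in the quadruple are at least those in a square face of the cube. The Sudakov–Fernique inequality therefore gives
$$EZ\ge(1-o(1))\,\frac2{\sqrt n}\,E\max(0,N_1,N_1+N_2,N_2)=(1-o(1))\frac{2\gamma}{\sqrt n},$$
where $N_1,N_2$ are independent standard normal variables. Since $\Phi'(0)=\gamma/2$ and $P(a_i(x)>0)=\frac12+O(r_i)$, the probability for row $i$ is at most
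$$\hat p_i(x)\Big(1-\frac{2\beta-Cr_i-o(1)}{\sqrt n}\Big).$$

This applies to all but $C\delta^2n$ rows, and $\sum_ir_i\le C\delta n$. There are only $n^{O(1)}$ choices for the differences between the states and for their unstable neurons. By Lemma 3, the expected number of quadruples is at most
$$\exp\big(\sigma m-2\beta\sqrt n+C\delta\sqrt n\big)\le\exp\big(-(2\beta\varepsilon-C\delta)\sqrt n\big).$$
This tends to zero, so w.h.p. every attractor is a single state. □

*Proof of Theorem 1(ii).* Call the pair of neurons $(1,2)$ *opposed* if $w_{12}\ge n^{-1/2}$ and $w_{21}\le-n^{-1/2}$. Suppose that it is opposed, and that $x\in\Omega$ satisfies all the events $A_i(x)$ together with
$$|W_1\cdot x|<n^{-1/2},\qquad|W_2\cdot x|<n^{-1/2}.\tag{17}$$
Then neuron 1 copies neuron 2, neuron 2 takes the sign opposite to neuron 1, and no other neuron moves. The four completions of $x$ form an attracting cycle.

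We have $E|W_i\Pi_i|^2=m/(n-1)$. Averaging also over the patterns, exchangeability shows that any fixed entry of $W_i\Pi_i$ is $o(n^{-1/2})$ in probability. Hence any fixed collection of off-diagonal entries of $\sqrt n\,W$ converges to independent standard normal variables. Among $j$ fixed disjoint pairs, some pair is thus opposed with probability at least $1-0.98^j-o(1)$. By symmetry, it suffices to show that w.h.p. at least $e^{\Gamma-C\Theta}$ vectors $x$ satisfy (17) and all the $A_i(x)$.

By (1) and (2), a good $x$ satisfies (17) with probability $(\beta+o(1))/n$. For a nearly orthogonal pair, the joint probability is $(\beta^2+o(1))/n^2$. Correlated pairs are negligible by (14) with $t=0$. By Chebyshev's inequality, w.h.p. the good vectors satisfying (17) have $\nu$-measure at least $1/(2n)$. Fix such rows $W_1,W_2$, and let $\nu_0\le2n\nu$ be $\nu$ conditioned on these vectors.

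We expose the remaining rows one at a time, as is done for the binary perceptron in [17, 18], but in a uniformly random order. Let $I_t$ be the set of the first $t$ rows. Then
$$Y_t=\sum_x\nu_0(x)\prod_{i\in I_t}\frac{\mathbf 1_{A_i(x)}}{p_i(x)}$$
is a martingale with $Y_0=1$. When $Y_t>0$, its normalized summands define a probability measure $\mu_t$. Let $\langle\cdot\rangle_t$ denote the average over pairs under $\mu_t\otimes\mu_t$. The conditional variance of $Y_{t+1}/Y_t$ is
$$V_t=\frac{\langle S_t\rangle_t}{n_0-t},\qquad S_t=\sum_{i\ge3,\ i\notin I_t}\psi_i .$$
By Lemma 10 and Markov's inequality, w.h.p.
$$Y_t^2\langle\mathbf 1_{|q|>q_0}\rangle_t\le e^{-\Gamma+C\Theta},\qquad Y_t^2\langle\mathbf 1_{|q|\le q_0}e^{\lambda_tS_t}\rangle_t\le e^{C\Theta}\tag{18}$$
for all $t$ in the respective ranges.

Put $L_t=\max(0,-\ln Y_t)$. As long as (18) holds and $L_t\le\Gamma/8$, we have
$$\langle\mathbf 1_{|q|>q_0}\rangle_t\le e^{-\Gamma/2}.\tag{19}$$
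Jensen's inequality, applied to the second bound in (18), then gives
$$V_t\le\frac{C(\Theta+L_t)}{\sqrt{n_0(n_0-t)}}\qquad(t\le n_0-nq_0^2).\tag{20}$$
For the remaining steps, (19) gives $V_t\le2q_0$, so their variances sum to $O(\Theta)$.

We next exclude a sudden collapse of $Y_t$. Suppose that (19) holds and that $i$ is the next row. Sample $k=\lceil6\ell\rceil$ vectors independently from $\mu_t$. Except with probability $k^2e^{-\Gamma/2}$, they are pairwise nearly orthogonal. In that case the variables $x_iN(x)$ from the proof of Lemma 9 have covariance matrix within $Ckq_0=o(1)$ of the identity. Also, all the $|u(x)|$ are at most $0.1$, except with probability $2ke^{-c/\omega^2}$. Since $\Phi(0.1)<0.55$, all $k$ vectors fail $A_i$ with probability at most $0.6^k$. Hence
$$P(Y_{t+1}<Y_t/10\mid\text{past})\le(0.6/0.9)^k\le n^{-2}.$$
So w.h.p. no such drop occurs at a time when (19) holds.

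For $r\ge0$ we have $r^{-1}\mathbf 1_{r\ge1/10}\le2-r+10(r-1)^2$. It follows that
$$Y_t^{-1}\exp\Big(-10\sum_{s<t}V_s\Big),$$
set to zero from the first drop onward, is a nonnegative supermartingale. W.h.p. it never exceeds $n$. Thus, before the first drop,
$$L_t\le\ln n+10\sum_{s<t}V_s .$$
The coefficients in (20) are summable, since $\sum_{t<n_0}(n_0(n_0-t))^{-1/2}\le2$. Induction on $t$ and the discrete Gronwall inequality now give $L_t\le C\Theta<\Gamma/8$ for every $t$, with no drop. Therefore $Y_{n_0}\ge e^{-C\Theta}$.

By (12), each vector contributes at most $2ne^{-\Gamma+C\Theta}$ to $Y_{n_0}$. So at least $e^{\Gamma-C\Theta}$ vectors contribute. Since $\Theta=o(m)$, this proves (ii). Parts (i) and (ii) together give $C(n)=c_*\sqrt n$. □

## 5. Conclusion

A GHN can store almost $2n$ random patterns, but a uniformly chosen GHN storing them loses global stability at $3.389\ldots\sqrt n$ patterns. Below this load, w.h.p. every initial state leads to a stable state. Just above it, the network acquires many attractors in which two neurons oscillate while all the others rest, and every attractor still has bounded diameter.

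The theorems concern the uniform measure on storing networks. They do not describe the particular network returned by the perceptron algorithm, and special networks, such as symmetric ones, remain stable at higher loads. We expect instability of the typical network to persist between $n/(\ln n)^{14}$ and the storage limit $2n$, but have not proved this.
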